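# The primal simplex algorithm for the relaxed m-dimensional 0–1 knapsack problem: Dantzig's rule with one and with seven constraints

Claude

*Autonomous unpublished manuscript*

We analyse the upper-bounded primal simplex algorithm with Dantzig's rule on the linear relaxation of the 0–1 knapsack problem with $n$ items and a fixed number $m$ of constraints. For $m=1$ it makes $O(n^4)$ pivots.

For every $m\ge7$ it can make $2^{\Omega(n)}$ pivots, and deciding whether it visits a given vertex is PSPACE-complete.

## 1. Introduction

Our subject is the linear program

$$\text{Maximise}\quad z=\sum_{j=1}^n c_jx_j, \tag{1.1a}$$

$$\text{subject to}\quad \sum_{j=1}^n a_{ij}x_j\le b_i,\qquad i=1,\dots,m, \tag{1.1b}$$

$$0\le x_j\le1,\qquad j=1,\dots,n, \tag{1.1c}$$

with integer data $a_{ij}\ge0$, $b_i>0$, $c_j>0$ written in binary, and with $m$ *fixed*. We call $x_1,\dots,x_n$ *items*, to distinguish them from the slack variables.

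Frieze and Clarke [7] solve (1.1) within their approximation scheme by the dual simplex algorithm, which has only $O(n^m)$ bases to choose from. They set the primal algorithm aside because each basis can be combined with up to $2^n$ settings of the nonbasic items. This counts the vertices that might be visited. We ask whether the primal algorithm really does visit exponentially many of them when $m$ is fixed.

We use the upper-bounding form of the algorithm [4], started at $x=0$ with the slack basis. A *basis* is a set of $m$ variables with independent columns. It determines prices $y$ and reduced costs $\bar c_j=c_j-y\cdot a_j$, where $a_j$ is column $j$; the $i$th slack has reduced cost $-y_i$. A nonbasic variable is *eligible* if it is at 0 with $\bar c_j>0$, or is an item at 1 with $\bar c_j<0$.

A *pivot* moves an eligible variable until it, or a basic variable, reaches a bound. The distance moved by the entering variable is the *step*. If this variable reaches its other bound and the basis is unchanged, the pivot is a *flip*. *Dantzig's rule* chooses an eligible variable with largest $|\bar c_j|$.

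In Section 2 we show that Dantzig's rule makes $O(n^4)$ pivots when $m=1$. This depends both on the rule and on the unit bounds. With one constraint the least-index rule can be exponential, and so can Dantzig's rule if arbitrary upper bounds are allowed. We also show that for every fixed $m$ Dantzig's rule makes only polynomially many flips, which might suggest that it is always polynomial.

In Section 3 we show that it is not. With seven constraints it can make $2^{\Omega(n)}$ pivots, and it can carry out an arbitrary polynomial-space computation on its way to the optimum. In these examples $a_{ij}\le b_i$, no pivot is degenerate, and ties may be broken in any way. The cases $2\le m\le6$ remain open.

### Previous work

Klee and Minty [9] showed that Dantzig's rule is exponential on general linear programs, and Avis and Chvátal [2] did so for the least-index rule. Adler, Papadimitriou and Rubinstein [1] introduced the problem of deciding whether a rule visits a given basis, and proved it PSPACE-complete for a specially designed rule. Disser and Skutella [5] showed that Dantzig's rule implicitly solves every problem in NP. Fearnley and Savani [6] proved that deciding whether it ever selects a given variable is PSPACE-complete.

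In all these constructions the number of constraints, not counting simple bounds, grows with the instance. The closest result we know for a bounded number is due to Black and Steiner [3]: finding a *shortest* pivot sequence is NP-hard on a cube cut by one halfspace. This gives no lower bound on the number of pivots.

We borrow three ideas. Scaling columns to steer Dantzig's rule goes back to [9]. Driving an iterated circuit by a counter comes from [1] and [6]. Lemma 2.1 compares the gain of a pivot with the largest reduced cost, as do Kitahara and Mizuno [8], whose bounds depend on the data.

## 2. One constraint

We begin with a lemma that holds for all $m$.

**Lemma 2.1.** *Let $0<\theta\le1$. Under Dantzig's rule, at most $\lceil1/\theta\rceil\, n\binom{n+m}{m}$ pivots have an item entering with step at least $\theta$.*

**Proof.** Fix a basis. At a vertex with this basis let $G$ be the sum of $|\bar c_j|$ over the eligible items. Then

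$$z=y\cdot b+\sum_{j=1}^n\max(\bar c_j,0)-G. \tag{2.1}$$

So between two visits to the basis, $G$ falls by exactly the gain in $z$.

Number the items so that $|\bar c_1|\le\dots\le|\bar c_n|$, and let $G_i=|\bar c_1|+\dots+|\bar c_i|$. When an item enters we have $G_{i-1}<G\le G_i$ for some $i$. Some eligible item then has index at least $i$, so a step of at least $\theta$ gains at least $\theta|\bar c_i|=\theta(G_i-G_{i-1})$. This can happen at most $\lceil1/\theta\rceil$ times for each $i$ and each basis. ∎

In particular there are $O(n^{m+1})$ flips.

Now let $m=1$. Call $a_j$ the *weight* of item $j$ and $c_j/a_j$ its *ratio*, and give the slack ratio 0. The price $y$ is the ratio of the basic variable. Hence the slack is never eligible. An item is eligible if it is at 0 with ratio above $y$, or at 1 with ratio below $y$.

**Theorem 2.1.** *If $m=1$, Dantzig's rule makes $O(n^4)$ pivots.*

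**Proof.** Call a pivot *short* if its step is less than $\frac12$. By Lemma 2.1 all but $2n(n+1)$ pivots are short. It suffices to show that a run of consecutive short pivots has length at most $n(n+1)$.

Suppose that item $j$ enters in a short pivot, and let $\tau<a_j/2$ be $a_j$ times the step. Then $j$ becomes basic. If the next pivot is short, $j$ leaves again. Let $\tau'$ be the corresponding quantity for that pivot.

If the two entering items move in the same direction, then $j$ returns to its old bound and $\tau'=\tau$. Otherwise $j$ goes to its other bound and

$$\tau'=a_j-\tau>a_j/2>\tau. \tag{2.2}$$

Thus $\tau$ never decreases during the run, and after a reversal of direction at $j$, (2.2) prevents $j$ from entering again in the run. So there are at most $n$ reversals. Between reversals the price is strictly monotone, which allows at most $n$ pivots. ∎

**Theorem 2.2.** *For every $r\ge1$ there is an instance with $m=1$ and $n=3r+1$ on which the rule that chooses the eligible item of least index makes at least $2^r$ pivots.*

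**Proof.** Put $\rho=2r+1$, $\sigma_k=(-1)^{r-k}$ and $C_k=2\cdot4^k$. Let $S_0$ consist of one item of weight 2 and ratio $\rho$. Form $S_k$ by appending to $S_{k-1}$ three items $e_k,f_k,g_k$, in this order. Each has weight $C_{k-1}$, and their ratios are respectively

$$\rho-2k\sigma_k,\qquad \rho+2k\sigma_k,\qquad \rho+(2k-1)\sigma_k.$$

The total weight of $S_k$ is $C_k$. Let $W_0=1$ and $W_k=3C_{k-1}-W_{k-1}$, so that $W_k$ is odd and $0<W_k<C_k$. The instance is $S_r$ with $b=W_r$. It is nondegenerate because all weights are even.

For $\sigma_k=1$ we claim the following. *Suppose that all of $S_k$ is at 0, and that the basic variable holds weight $W_k$ and has ratio below all ratios in $S_k$. Then the rule makes at least $2^k$ pivots with entering items in $S_k$, after which $S_k$ holds weight $W_k$, contains the basic variable and has no eligible item.*

For $\sigma_k=-1$ we claim the mirror image, in which 0 and 1 are exchanged, the order of ratios is reversed, and weight held is replaced by room left. The case $k=r$, with the slack basic, is the theorem.

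The case $k=0$ is one pivot. For the induction step we may take $\sigma_k=1$ by symmetry. First $S_{k-1}$ and $e_k$ flip to 1. Then $f_k$ becomes basic with room $W_{k-1}$, and the claim for $k-1$ applies. Afterwards $f_k$ is at 1 and $S_{k-1}$ has room $W_{k-1}$.

Next $e_k$ enters, fills the basic item and becomes basic, and the empty items of $S_{k-1}$ flip to 1. Now $e_k$ holds $C_{k-1}-W_{k-1}$. Then $g_k$ enters, empties $e_k$ and becomes basic with room $W_{k-1}$, so the claim for $k-1$ applies again. At the end $e_k=0$ and $f_k=g_k=1$, and none of these is eligible. ∎

If in this instance we use the variables $x_j'=M^jx_j$, with $M$ large, then Dantzig's rule coincides with the least-index rule. So Theorem 2.1 fails for general upper bounds.

## 3. Seven constraints

By Lemma 2.1, almost all pivots of an exponential example must have tiny steps. We shall therefore let an item enter with a tiny step and then use other items, with very large columns, to push it to its opposite bound. The large items also reset the prices, and the new prices select the next item to be moved.

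The following lemma provides this mechanism. Let

$$p(x)=p_0+\sum_{j=1}^N x_jg_j,\qquad p_0,g_j\in\mathbb Q^d.$$

Let $\gamma\in\mathbb Q^N$, let $S\subset\mathbb Q^d\setminus\{0\}$ be a finite set of *states*, and let $\lambda_s\in\mathbb Q^d$ for $s\in S$. We call these data a *pricing system* of dimension $d$, and write

$$L_s(x)=\gamma\cdot x+\lambda_s\cdot p(x).$$

The system *guides* a walk $0=x^0,x^1,\dots,x^T$ along the edges of $\{0,1\}^N$ if every $s_t=p(x^t)$ is a state and

$$\lambda_s\cdot s<\lambda_{s'}\cdot s\quad\text{for all distinct }s,s'\in S, \tag{3.1a}$$

$$x^{t+1}\text{ is the unique neighbour of }x^t\text{ maximising }L_{s_t}\quad(t<T), \tag{3.1b}$$

$$L_{s_{t+1}}(x^{t+1})>L_{s_{t+1}}(x^t)\quad(t<T). \tag{3.1c}$$

**Lemma 3.1.** *From a pricing system satisfying (3.1a) one can construct in polynomial time an instance of (1.1) with $m=d+1$, $n=N+d|S|+d+3$ and $a_{ij}\le b_i$, such that:*

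*(i) For each $x\in\{0,1\}^N$ with $p(x)\in S$ there is a vertex $R(x)$, computable in polynomial time, whose first $N$ coordinates are $x$. Its objective value depends only on $p(x)$ and $\gamma\cdot x$.*

*(ii) However ties are broken, Dantzig's rule makes no degenerate pivot. If the system guides $x^0,\dots,x^T$, the rule visits $R(x^0),\dots,R(x^T)$ in order.*

**Proof.** For each $s\in S$ choose linearly independent vectors $q_{s1},\dots,q_{sd}$ with mean $s$, so close to $s$ that

$$\lambda_s\cdot q_{si}<\lambda_{s'}\cdot q_{si}\quad\text{for all }s'\ne s. \tag{3.2}$$

This is possible by (3.1a), since $s\neq0$. Choose $K$ so that $K-1$ exceeds the absolute value of every entry of $p_0$, the $g_j$ and the $q_{si}$. Let $e=(1,\dots,1)\in\mathbb Q^{m}$, and for a large number $W$ put

$$y_s=We+\Big(-\sum_i\lambda_{si},\ \lambda_s\Big),\qquad b=K(N+1)e+(0,p_0).$$

Observe that

$$y_s\cdot a=W\,e\cdot a+\lambda_s\cdot g\quad\text{whenever }a=\kappa e+(0,g). \tag{3.3}$$

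The items are as follows.

| Item | Column $a$ | Profit |
|---|---|---|
| bit $j$, for $1\le j\le N$ | $Ke-(0,g_j)$ | $\gamma_j+W\,e\cdot a$ |
| $(s,i)$, for $s\in S$ and $1\le i\le d$ | $(K-1)e+(0,q_{si})$ | $y_s\cdot a$ |
| the filler | $e$ | $mW$ |
| guard $i$, for $1\le i\le m$ | $i$th unit vector | $1$ |

Take $W$ so large that all profits are positive and all entries of all $y_s$ exceed 1. Items other than bits are called *auxiliary*. For the moment they have no upper bounds.

Let $B_s$ be the basis consisting of the filler and $(s,1),\dots,(s,d)$. Its price vector is $y_s$. By (3.2), (3.3) and the choice of $W$, every other auxiliary item and every slack has negative reduced cost. Bit $j$ has reduced cost $\gamma_j+\lambda_s\cdot g_j$, the coefficient of $x_j$ in $L_s$.

If the bits take values $x$ with $p(x)=s$, they leave capacity $K(N+1-\sum_jx_j)e+(0,s)$. The basis $B_s$ fills this with each $(s,i)$ equal to $1/d$ and the filler at least 1. Call this vertex $R(x)$. Its objective value is $y_s\cdot b+\gamma\cdot x+\lambda_s\cdot(s-p_0)$, which gives (i).

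We make two adjustments. First add $(\eta,\eta^2,\dots,\eta^m)$ to $b$. Every basic variable of every basic solution becomes a nonconstant polynomial in $\eta$. So for a small $\eta>0$ of polynomial length no basic variable is ever at a bound, and each $R(x)$ stays feasible.

Secondly, multiply the column and profit of every auxiliary item by a large number $M$. This changes no prices. We choose $M$ so that auxiliary items are below 1 throughout the feasible region, and we can then impose (1.1c) without effect. We also choose it so that, at every basis, a positive reduced cost of an auxiliary item exceeds the absolute reduced costs of all bits and slacks. By Cramer's rule an $M$ of polynomial length suffices.

Dantzig's rule now chooses an auxiliary item whenever one is eligible. If none is eligible, the guards give $y_i\ge1$ for all $i$, so no slack is eligible either. We call such a vertex *settled*. The signs of the reduced costs at the bases $B_s$ show that:

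(a) $R(x^t)$ is the unique optimum when the bits are fixed at $x^t$;

(b) if $x^t$ and $x^{t+1}$ differ in bit $j$, then $R(x^{t+1})$ is the unique optimum when all other bits are fixed at $x^t$. Here we use (3.1c).

By (a), the first settled vertex reached from the origin is $R(x^0)$. Suppose that the algorithm is at $R(x^t)$. By (3.1a) and (3.1c),

$$L_{s_t}(x^{t+1})\ge L_{s_{t+1}}(x^{t+1})>L_{s_{t+1}}(x^t)\ge L_{s_t}(x^t).$$

So the bit $j$ of (b) is eligible, and by (3.1b) it enters. After that only auxiliary items enter until the next settled vertex.

If $j$ were basic at that vertex, then by (b) the vertex would be $R(x^{t+1})$, with a basic variable at a bound. This is impossible. Hence $j$ is nonbasic, and by (a) the vertex is $R(x^t)$ or $R(x^{t+1})$. As $z$ has strictly increased, it is $R(x^{t+1})$. This proves (ii).

To obtain $a_{ij}\le b_i$, add one more item with column $(\max a_{ij})e$, and add the same vector to $b$. Give it a profit so large that its reduced cost is positive and dominant at every basis of the other variables. It flips to 1 in the first pivot and is never eligible again.

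Finally multiply all the data by a common denominator. The prices are unchanged and the reduced costs of all items grow by the same factor, so the argument is unaffected. ∎

### Programs

A *program* acts on binary *cells* $1,\dots,C$, all initially 0. It has a finite set of instructions, each of the form SET $k$ or CLEAR $k$. The first makes cell $k$ equal to 1 and the second makes it 0. An instruction *succeeds* if it changes the cell and *fails* otherwise.

Each instruction has two *branches*, which name the next instruction after success and after failure. The exception is one halting instruction, which has no branches and is not executed.

We call a program *progressive* if there are integers $\phi(u)$ for the instructions and $\mu_k$ for the cells such that every branch from $u$ to $u'$ satisfies

$$\phi(u')-\phi(u)+\Delta\ge1. \tag{3.4}$$

Here $\Delta=\mu_k$ for the success branch of SET $k$, $\Delta=-\mu_k$ for that of CLEAR $k$, and $\Delta=0$ for a failure branch. We regard $\phi$ and $\mu$ as part of the program. A progressive program halts, since $\phi(u)$ plus the $\mu$-weighted sum of the cells increases with every instruction.

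**Lemma 3.2.** *Given $r\ge1$ and three programs without cycles, called the prologue, the body and the epilogue, one can add $r$ cells and $2r$ instructions to obtain a progressive program that runs the prologue, then the body $2^r$ times, then the epilogue. The added cells are 0 at the end.*

**Proof.** The new cells $k_1,\dots,k_r$ form a binary counter. The prologue leads to the body, and the body leads to $I_1$, where for $1\le i\le r$ we define

> $I_i$: SET $k_i$; on success go to the start of the body, on failure go to $I_i'$;
>
> $I_i'$: CLEAR $k_i$; in either case go to $I_{i+1}$.

Here $I_{r+1}$ is the start of the epilogue.

Let the body have $B$ instructions and put $H=B+2r$. Let $\mu_{k_i}=2^{i-1}H$, and let $\mu_k=0$ for the old cells. Give the body the values $\phi=0,\dots,B-1$ in topological order, beginning with its start, and put

$$\phi(I_i)=B+2(i-1)+(2^{i-1}-1)H,\qquad \phi(I_i')=\phi(I_i)+1.$$

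Give the prologue increasing negative values, and the epilogue values increasing from $\phi(I_{r+1})$, again in topological order.

The left side of (3.4) is $H-B-2(i-1)\ge2$ for the success branch of $I_i$, and 1 for that of $I_i'$. On every other branch $\Delta=0$ and $\phi$ increases. ∎

### A pricing system of dimension six

**Lemma 3.3.** *From a progressive program one can construct in polynomial time a pricing system of dimension 6 and an encoding of the configurations of the program by distinct points of $\{0,1\}^N$, such that the system guides a walk through the codes of the successive configurations.*

*Both $N$ and $|S|$ are linear in the number of instructions and cells. For a code $x$, the point $p(x)$ is a state determined by the current instruction, and $\gamma\cdot x$ is determined by the cells with $\mu_k\ne0$.*

**Proof.** Let $\omega=e^{i\pi/3}$. We identify $\mathbb Q^6$ with $\mathbb Q(\omega)^3$ and call the three complex coordinates *registers*. We use the inner product $\mathrm{Re}(a\bar b)$ in each register, and $\langle\cdot,\cdot\rangle$ denotes this or its sum over the registers. Its values are rational.

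Let $J$ be the total number of instructions and branches. Choose $\zeta,\xi\in\mathbb Q(\omega)$ of modulus 1 whose arguments $\alpha,\beta>0$ satisfy

$$J\alpha\le1,\qquad 4C\beta<\tfrac12(1-\cos\alpha). \tag{3.5}$$

Numbers of the form $(h+\omega)/(h+\bar\omega)$, with $h$ a polynomially large integer, will do. Note that $4C\beta<\frac14$. Identify the instructions and branches with the numbers $\zeta,\zeta^2,\dots,\zeta^J$. For cell $k$ put $P_k=\xi^{3k}$ and $Q_k=\omega P_k$, so that $0,P_k,Q_k$ form an equilateral triangle.

The bits and their vectors $g_j$ are as follows:

- each instruction $u$ has a bit with vector $(u,0,0)$;
- each branch $v$ has a bit with vector $(0,v,0)$;
- each cell $k$ has three *main* bits, with vectors $P_k$, $Q_k-P_k$ and $-Q_k$ in the third register;
- each cell $k$ has two *spare* bits, with vectors $P_k\xi$ and $Q_k/\xi$ in the third register.

As $Q_k-P_k=\omega^2P_k$ and $-Q_k=\omega^4P_k$, the vectors $\pm g_j$ are distinct unit vectors. For now let $p(x)=\sum_jx_jg_j$.

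The code of a configuration has the bit of the current instruction $u$ equal to 1, the three main bits of each cell equal to the value of that cell, and all other bits 0. The main vectors of a cell sum to zero, so $p=(u,0,0)$ whatever the cells contain. This is why few states suffice.

For an instruction $u$ define

$$(X,Y,D)=\begin{cases}(P_k,\ Q_k,\ P_k\xi)&\text{if $u$ is SET }k,\\ (Q_k,\ P_k,\ Q_k/\xi)&\text{if $u$ is CLEAR }k.\end{cases}$$

Let its success branch $v$ lead to $u'$ and its failure branch $w$ to $u''$. On success and on failure respectively, the walk takes $p$ through

$$(u,0,0),\ (u,0,X),\ (u,v,X),\ (u,v,Y),\ (0,v,Y),\ (0,v,0),\ (u',v,0),\ (u',0,0), \tag{3.6a}$$

$$(u,0,0),\ (u,0,D),\ (u,w,D),\ (0,w,D),\ (0,w,0),\ (u'',w,0),\ (u'',0,0). \tag{3.6b}$$

Each *transition* between consecutive points changes one bit, which it determines. In (3.6a) the main bits of the cell are raised in order for SET, and lowered in reverse order for CLEAR. In (3.6b) a spare bit is raised and then lowered. So each sequence ends at the code of the next configuration.

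Let $S$ consist of the points $(u,0,0)$ and all points in (3.6), over all instructions. To each state $s$ we attach the vector $\nu_s$ in the table below. One register of $\nu_s$ is zero; call it *free*. Let $Z_s$ be the set of states that agree with $s$ in the other two registers.

| $s$ | $\nu_s$ | Values of the free register on $Z_s$ |
|---|---|---|
| $(u,0,0)$ | $(-u/2,\ 0,\ X)$ | $0$ and the branches leading to $u$ |
| $(u,0,X)$ | $(-u/2,\ v,\ 0)$ | $0,X,D$ |
| $(u,v,X)$ | $(-u/2,\ 0,\ Y-X)$ | $0,v$ |
| $(u,v,Y)$ | $(-u,\ -v/2,\ 0)$ | $X,Y$, and $0$ if $u'=u$ |
| $(0,v,Y)$ | $(0,\ -v/2,\ -Y)$ | $u,0$ |
| $(0,v,0)$ | $(u',\ -v/2,\ 0)$ | $Y,0$ |
| $(u',v,0)$ | $(0,\ -v,\ 1/2)$ | $0,u'$ |
| $(u,0,D)$ | $(-u/2,\ w,\ 0)$ | $0,X,D$ |
| $(u,w,D)$ | $(-u,\ 0,\ -D/2)$ | $0,w$ |
| $(0,w,D)$ | $(0,\ -w/2,\ -D)$ | $u,0$ |
| $(0,w,0)$ | $(u'',\ -w/2,\ 0)$ | $D,0$ |
| $(u'',w,0)$ | $(0,\ -w,\ 1/2)$ | $0,u''$ |

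Every transition into $s$ changes the free register, so $Z_s$ contains all predecessors of $s$. Except possibly in the first row, $Z_s$ is affinely independent.

Put $\ell_s(p)=\langle\nu_s,p-s\rangle$. We shall show that

$$\ell_s=0\text{ on }Z_s\quad\text{and}\quad\ell_s>0\text{ on }S\setminus Z_s, \tag{3.7a}$$

$$x^{t+1}\text{ is the unique neighbour of }x^t\text{ maximising }\ell_{s_t}(p(x)). \tag{3.7b}$$

We shall also find $\gamma\in\mathbb Q^N$, numbers $\Phi(s)$ and affine functions $\psi_s$ such that

$$\psi_s(s)=\Phi(s),\qquad \psi_s(s')>\Phi(s')\quad\text{for }s'\in Z_s\setminus\{s\}, \tag{3.7c}$$

$$\psi_s(s')<\Phi(s)+\Gamma(s',s)\quad\text{for every transition }s'\to s, \tag{3.7d}$$

where $\Gamma(s',s)$ is the change in $\gamma\cdot x$ during the transition.

These facts give the lemma, as follows. Let $o$ be the mean of $S$. By (3.7a), $\ell_s(o)>0$. Rescale $\ell_s$ so that $\ell_s(o)=1$, and replace $\psi_s$ by $\psi_s-\psi_s(o)\ell_s$. This preserves (3.7). For $\epsilon>0$ the affine function $\ell_s+\epsilon\psi_s-1$ now vanishes at $o$, so we can define $\lambda_s$ by

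$$\lambda_s\cdot(p-o)=\ell_s(p)+\epsilon\psi_s(p)-1.$$

Our pricing system has the map $p(x)-o$, the states $s-o\ne0$, these $\lambda_s$, and the vector $\epsilon\gamma$.

Condition (3.1a) becomes $\epsilon\Phi(s)<\ell_{s'}(s)+\epsilon\psi_{s'}(s)$. If $s\in Z_{s'}$ it follows from (3.7c), and otherwise it follows from (3.7a) for small $\epsilon$.

Condition (3.1b) follows from (3.7b), provided that $\epsilon$ is small enough to preserve every strict inequality between the increments of an $\ell_s$ along two of the vectors $\pm g_j$. There are polynomially many requirements on $\epsilon$, so a suitable value can be computed in polynomial time.

Condition (3.1c) is (3.7d), because $\ell_s$ vanishes at both ends of a transition into $s$. Finally, complementing the bit of the first instruction makes $x^0=0$.

**Proof of (3.7a).** Write $\ell_s(s')$ as a sum of two terms, one for each register that is not free. Apart from the entry $Y-X$ in the third row, the terms are of two kinds.

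In the first kind, $s$ holds a unit vector $a$ in the register and $\nu_s$ holds a negative multiple of $a$. If $s'$ holds $a'$ there, the term is a positive multiple of $1-\langle a,a'\rangle$, and $|a'|\le1$.

In the second kind, $s$ holds 0 and, by (3.5), the entry of $\nu_s$ makes an acute angle with every nonzero value of that register.

In both cases the term is nonnegative, and it vanishes exactly when $s'$ agrees with $s$ in that register.

It remains to consider $s=(u,v,X)$, for which

$$\ell_s(s')=\tfrac12\big(1-\langle u,s'_1\rangle\big)+\langle Y-X,\ s'_3-X\rangle.$$

If $s'_1=u$, then $s'_3$ is $X$, $0$, $Y$ or $D$. The second term is then $0$, $\frac12$, $1$ or $\frac12+\cos(2\pi/3-\beta)>0$ respectively.

If $s'_1\ne u$, the first term is at least $\frac12(1-\cos\alpha)$. Also $s'_3$ is 0 or lies within $4C\beta$ of $X$ or $Y$, so the second term is at least $-4C\beta$. The sum is positive by (3.5).

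**Proof of (3.7b).** A move to a neighbour changes $p$ by a unit vector $g$ lying in one register, and changes $\ell_s$ by $\langle\nu_s,g\rangle$. Exactly one entry of $\nu_s$ has modulus 1. If $g$ lies in that register, the change is the cosine of the angle between $g$ and this entry. Otherwise the change is at most $\frac12$.

In every transition except the first of (3.6b), $g$ equals the unit entry. As the $\pm g_j$ are distinct, this move is the unique maximiser.

In the remaining case the instruction fails, so the only move with vector $X$ is unavailable: the main bit concerned already has the value that the move would give it. The move with vector $D$ is available and makes an angle $\beta$ with $X$. All other vectors $\pm g_j$ in the third register make an angle of at least $2\beta$ with $X$. Since $\cos\beta>\frac12$, the move with vector $D$ is the unique maximiser.

**Proof of (3.7c) and (3.7d).** Let $\gamma_j=7\mu_k$ for the second main bit of cell $k$, and $\gamma_j=0$ for all other bits. Put $\Phi(u,0,0)=7\phi(u)$. Every other state belongs to just one sequence (3.6). We can therefore define $\Phi$ along each sequence so that

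$$\Phi(s)-\Phi(s')+\Gamma(s',s)\ge1 \tag{3.8}$$

holds with equality for each transition but the last. A sequence has at most seven transitions, and by (3.4) their left sides sum to at least 7. So (3.8) holds for the last transition too.

If $s$ is not in the first row of the table, then $Z_s$ is affinely independent. Choose $\psi_s$ with $\psi_s(s)=\Phi(s)$ and $\psi_s(s')=\Phi(s')+\frac12$ at the other points of $Z_s$. Then (3.7c) holds, and (3.7d) follows from (3.8).

If $s=(u,0,0)$, put $\psi_s(p)=\Phi(s)-\frac12\mathrm{Re}\,p_2$. Every other point $s'\in Z_s$ is a predecessor of $s$ with $\Gamma(s',s)=0$ and $0<\mathrm{Re}\,s'_2\le1$. Hence

$$\Phi(s')\le\Phi(s)-1<\psi_s(s')<\Phi(s).$$

This completes the proof of the lemma. ∎

Our main results now follow.

**Theorem 3.1.** *Fix $m\ge7$. For every $r\ge1$ there is an instance of (1.1) with $O(r)$ items, with $a_{ij}\le b_i$ and with length polynomial in $r$, on which Dantzig's rule makes at least $2^r$ pivots, none of them degenerate, however ties are broken.*

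**Proof.** Apply Lemma 3.2 with a prologue, body and epilogue of constant size, and then Lemmas 3.3 and 3.1. This gives $m=7$. For larger $m$ add copies of the constraint $\sum_jx_j\le n+1$, whose slacks always remain basic. ∎

**Theorem 3.2.** *Fix $m\ge7$. Given an instance of (1.1) and a vertex of its feasible region, it is PSPACE-complete to decide whether Dantzig's rule, with ties broken by least index, visits that vertex. The problem is PSPACE-hard under every way of breaking ties.*

**Proof.** The algorithm can be simulated in polynomial space, with a step counter to detect cycling.

For hardness we use the following problem, which is PSPACE-complete by [6, Lemma 7]. We are given a Boolean circuit computing $F:\{0,1\}^r\to\{0,1\}^r$, a string $\sigma$ and an index $i$. We must decide whether bit $i$ of $F^{2^r}(\sigma)$ is 0.

A program writes to a cell by an instruction whose two branches lead to the same place. It reads a cell by SET, followed on success by CLEAR. So a body without cycles, of size linear in that of the circuit, can evaluate each gate into a cell of its own and then copy the outputs to the input cells.

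Let the prologue write $\sigma$ to the input cells. Let the epilogue clear all input and gate cells except the $i$th input cell. Apply Lemmas 3.2, 3.3 and 3.1, adding redundant constraints as before if $m>7$.

The program halts with one of two codes, $x'$ if the required bit is 0 and $x''$ if it is 1. They have the same state and the same value of $\gamma\cdot x$. By Lemma 3.1(i), $R(x')$ and $R(x'')$ are distinct vertices with equal objective values. Dantzig's rule visits the one that corresponds to the true answer. It cannot also visit the other, because $z$ increases strictly with every pivot. Thus it visits $R(x')$ exactly when the required bit is 0. ∎

Two questions remain.

(i) What is the least $m$ for which Dantzig's rule is superpolynomial on (1.1)? By Theorems 2.1 and 3.1 it lies between 2 and 7.

(ii) Do Theorems 3.1 and 3.2 hold, for some fixed $m$, for the steepest-edge and greatest-improvement rules?
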